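\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dv}{div}

\title{Long-time convergence of the projected adaptive biasing force method:\\
A short proof by orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Alrachid and Leli\`evre on the
exponential convergence of the projected adaptive biasing force method. The
Helmholtz projection which defines the bias amounts to the orthogonality of one
explicit function to all functions of the reaction coordinate. This gives, in one
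line each, the heat equation for the marginal law and an exact formula for the
derivative of the microscopic entropy. The theorem follows with the same rates,
for a reaction coordinate of any dimension. We also make precise which norm of
the mixed derivatives of the potential enters the constants.
\end{abstract}

\noindent\emph{Keywords:} Adaptive biasing force; Helmholtz projection; Relative
entropy; Logarithmic Sobolev inequality.

\section{Introduction}

\subsection{The model}

Let $\T=\R/\mathbb{Z}$, let $V\in C^2(\T^n)$ be a potential and let $\beta>0$ be
an inverse temperature. The Gibbs measure, proportional to $e^{-\beta V(x)}dx$, is
the invariant law of the overdamped Langevin dynamics
\begin{equation}\label{langevin}
dX_t=-\nabla V(X_t)\,dt+\sqrt{2\beta^{-1}}\,dW_t .
\end{equation}

\subsection{Metastability, reaction coordinate and free energy}

When $V$ has several deep wells, \eqref{langevin} reaches equilibrium slowly.
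Suppose that the slow variables are the first $k$ coordinates, $1\le k<n$. We write
$x=(z,y)\in\T^k\times\T^{n-k}$ and call $\xi(x)=z$ the reaction coordinate. A
function of $z$ is also regarded as a function on $\T^n$. The free energy and the
equilibrium conditional measures are
\[
A(z)=-\beta^{-1}\ln\int_{\T^{n-k}}e^{-\beta V(z,y)}\,dy,
\qquad
\mu_{\infty,z}(dy)=e^{-\beta(V(z,y)-A(z))}\,dy .
\]
Differentiation under the integral gives the mean force
\begin{equation}\label{meanforce}
\nabla A(z)=\int\nabla_zV(z,\cdot)\,d\mu_{\infty,z}.
\end{equation}
The probability density $\psi_\infty=e^{-\beta(V-A)}$ has a uniform marginal in
$z$. Replacing $V$ by $V-A$ would therefore remove the barriers along $\xi$, but
$A$ is not known in advance.

\subsection{Adaptive biasing force method (ABF)}

The ABF method \cite{DP,HC} adds to the drift of \eqref{langevin} the current
estimate
\[
F_t(z)=\mathbb{E}\big[\nabla_zV(X_t)\mid\xi(X_t)=z\big]
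\]
of the mean force. Its exponential convergence was proved by Leli\`evre, Rousset
and Stoltz \cite{LRS}. They split the relative entropy into a macroscopic part,
governed by a heat equation, and a microscopic part, which satisfies a
differential inequality forced by the Fisher information of the marginal. We keep
this strategy, which is theirs.

\subsection{Projected adaptive biasing force method (PABF)}

Alrachid and Leli\`evre \cite{AL} proposed to replace $F_t$ by its Helmholtz
projection $\nabla A_t$:
\begin{equation}\label{pabf}
dX_t=-\nabla(V-A_t)(X_t)\,dt+\sqrt{2\beta^{-1}}\,dW_t .
\end{equation}
Their main theorem is the exponential convergence of \eqref{pabf} for $k=2$, the
projection being weighted by the law of $\xi(X_t)$. Their proof differentiates the
total and the macroscopic entropies separately. The difference is then estimated
through a representation formula for $F_t-\nabla A$, a lemma on the sign of the
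terms created by the projection, and a Cauchy--Schwarz inequality on each fibre
$\{\xi=z\}$ which absorbs the derivatives in $z$.

We replace this whole computation by an identity. If $\psi$ is the density of
$X_t$ and $\phi$ that of $\xi(X_t)$, set
\begin{equation}\label{defw}
w=\ln(\psi/\phi)+\beta(V-A_t).
\end{equation}
The point is to use the current bias $A_t$ here, rather than its limit $A$. The
definition of $A_t$ then says exactly that $\nabla w$ is orthogonal in $L^2(\psi)$
to the gradients of functions of $z$, and the cross terms in the derivative of the
microscopic entropy vanish. The auxiliary estimates are also made elementary. The
Otto--Villani theorem \cite{OV}, the higher Sobolev estimates and the logarithmic
Sobolev inequality of the torus, all used in \cite{AL}, are not needed. The first
gives way to a classical argument of Herbst and of Bobkov and G\"otze \cite{BG},
which we include in full, and the other two to Parseval's identity and the minimum
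principle.

We know of no earlier proof of this theorem other than that of \cite{AL}; later
works concern neighbouring dynamics. Leli\`evre, Maurin and Monmarch\'e \cite{LMM}
treat the unweighted projection, with a slower rate in general, as well as
non-conservative forces. Blassel, Carillo, Coatantiec, Himbert and Leli\`evre
\cite{BCCHL} study a partially biased ABF dynamics, without projection, as a
gradient flow. The closest precedent for our identity is due to Conforti, Lacker
and Pal \cite[(1.15)--(1.16)]{CLP}. For a Langevin dynamics whose two marginals
are kept stationary by conditional expectations, they identify the entropy
dissipation as a projected Fisher information. Here the marginal moves, and its
motion contributes one further term.

Section~\ref{statements} contains the statements and their comparison with
\cite{AL}. Section~\ref{proofs} contains the proofs.

\section{Longtime convergence of the projected ABF method}\label{statements}

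\subsection{Helmholtz projection}

For a probability density $\psi(t,\cdot)$ on $\T^n$, the marginal, the conditional
measures and the estimated mean force are
\begin{equation}\label{marginal}
\phi(t,z)=\int\psi(t,z,y)\,dy,\qquad
\mu_{t,z}(dy)=\frac{\psi(t,z,y)}{\phi(t,z)}\,dy,\qquad
F_t(z)=\int\nabla_zV(z,\cdot)\,d\mu_{t,z}.
\end{equation}
The field $\nabla A_t$ is the orthogonal projection of $F_t$ onto gradients in
$L^2(\phi\,dz)$. In other words, $A_t\in H^1(\T^k)$ is determined up to a constant
by
\begin{equation}\label{helmholtz}
\int_{\T^k}(F_t-\nabla A_t)\cdot\nabla h\;\phi=0
\qquad\text{for all }h\in H^1(\T^k).
\end{equation}

\subsection{The projected ABF (PABF) method}

The Fokker--Planck equation of \eqref{pabf} is
\begin{equation}\label{fp}
\partial_t\psi=\dv\big(\psi\,\nabla(V-A_t)+\beta^{-1}\nabla\psi\big),
\end{equation}
coupled with \eqref{marginal}--\eqref{helmholtz}. As in \cite{AL}, the results
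concern a given regular solution whose initial marginal $\phi_0=\phi(0,\cdot)$ is
smooth and positive, and existence is not discussed. By regular we mean that
$\psi$ is continuous on $[0,\infty)\times\T^n$ and is a positive classical
solution of \eqref{fp} for $t>0$.

\subsection{Precise statements of the longtime convergence results}

\subsubsection{Entropy and Fisher information}

For probability measures $\nu\ll\mu$, or their densities, let
\[
H(\nu|\mu)=\int\ln\frac{d\nu}{d\mu}\,d\nu,
\qquad
I(\nu|\mu)=\int\Big|\nabla\ln\frac{d\nu}{d\mu}\Big|^2d\nu .
\]
The Csisz\'ar--Kullback--Pinsker inequality states that
$\|p-q\|_{L^1}^2\le2H(p|q)$ for probability densities $p,q$. The measure $\mu$
satisfies the logarithmic Sobolev inequality LSI($\rho$) if
$2\rho\,H(\nu|\mu)\le I(\nu|\mu)$ for all $\nu\ll\mu$.

The total, macroscopic and microscopic entropies are
\[
E(t)=H(\psi|\psi_\infty),\qquad
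E_M(t)=H(\phi|1),\qquad
E_m(t)=\int_{\T^k}H(\mu_{t,z}|\mu_{\infty,z})\,\phi\,dz .
\]
Explicitly,
\begin{equation}\label{defu}
E_m=\int_{\T^n}u\,\psi,\qquad\text{where}\quad
u=\ln\frac{d\mu_{t,z}}{d\mu_{\infty,z}}=\ln(\psi/\phi)+\beta(V-A).
\end{equation}
Since $\ln(\psi/\psi_\infty)=\ln\phi+u$, we have $E=E_M+E_m$. The three entropies
are continuous on $[0,\infty)$.

\subsubsection{Convergence of the PABF dynamics}

\begin{proposition}\label{identity}
Let $w$ be defined by \eqref{defw}. For $t>0$ we have
$\partial_t\phi=\beta^{-1}\Delta\phi$ and
\begin{equation}\label{dissipation}
\frac{dE_m}{dt}=-\beta^{-1}\int_{\T^n}|\nabla w|^2\,\psi
-\int_{\T^k}\nabla(A_t-A)\cdot\nabla\phi .
\end{equation}
\end{proposition}

\begin{corollary}\label{heat}
Let $J=\|\nabla\phi_0\|_{L^2}^2/\min\phi_0$. For all $t\ge0$,
\[
I(\phi(t,\cdot)|1)\le J\,e^{-8\pi^2t/\beta},
\qquad
E_M(t)\le\|\phi_0-1\|_{L^2}^2\,e^{-8\pi^2t/\beta}.
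\]
\end{corollary}

The convergence estimates involve two constants $\kappa$ and $\rho>0$:
\begin{description}
\item[{[H1]}] $V\in C^2(\T^n)$, and $|\nabla_y(v\cdot\nabla_zV)|\le\kappa|v|$ on
$\T^n$ for every $v\in\R^k$.
\item[{[H2]}] For every $z\in\T^k$, the measure $\mu_{\infty,z}$ satisfies
LSI($\rho$).
\end{description}
By compactness, every $C^2$ potential satisfies [H1] for some $\kappa$.

\begin{theorem}\label{main}
Assume {\rm[H1]} and {\rm[H2]}.
\begin{enumerate}
\item If $\rho\ne4\pi^2$, then $\sqrt{E_m(t)}\le Ce^{-\lambda t}$ for all
$t\ge0$, with
\[
\lambda=\beta^{-1}\min(\rho,4\pi^2),\qquad
C=\sqrt{E_m(0)}+\frac{\beta\kappa}{|\rho-4\pi^2|}\sqrt{\frac{J}{2\rho}} .
\]
If $\rho=4\pi^2$, then
$\sqrt{E_m(t)}\le\big(\sqrt{E_m(0)}+\kappa t\sqrt{J/(2\rho)}\,\big)e^{-\rho t/\beta}$.
In this case a bound $Ce^{-\lambda t}$ holds for every $\lambda<\beta^{-1}\rho$.
\item With the same $\lambda$, the quantities $\sqrt{E(t)}$ and
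$\|\psi(t,\cdot)-\psi_\infty\|_{L^1}$ are bounded by a constant times
$e^{-\lambda t}$.
\item For all $t\ge0$,
\begin{equation}\label{force}
\int_{\T^k}|\nabla A_t-\nabla A|^2\,\phi\le\frac{2\kappa^2}{\rho}\,E_m(t).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison of the constants]\label{constants}
Take $k=2$. The theorem of \cite{AL} (we refer to the arXiv version) has
$\gamma\sqrt{I_0}$ in place of $\kappa\sqrt J$ in item~1, and $8\gamma^2$ in place
of $2\kappa^2$ in item~3. There, $I_0$ is a constant, only asserted to exist, such
that $I(\phi|1)<I_0e^{-8\pi^2t/\beta}$ for large $t$. By Corollary~\ref{heat}, any
$I_0>J$ qualifies. The constant $\gamma$ has two readings.

(a) The proof in \cite{AL} uses $|\nabla_y\partial_{z_i}V|\le\gamma$ for $i=1,2$.
Then [H1] holds with $\kappa=\sqrt2\,\gamma$. Theorem~\ref{main} gives the whole
statement of \cite{AL} for any $I_0>2J$, with $8\gamma^2$ improved to $4\gamma^2$.
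Nothing is lost in the choice of $I_0$: the differential inequality derived in
\cite{AL} is \eqref{ode} below with the larger coefficient $2\gamma$ in place of
$\kappa$.

(b) The hypothesis printed in \cite{AL} bounds only the entries,
$|\partial_{z_i}\partial_{y_j}V|\le\gamma$. Then [H1] holds with
$\kappa=\sqrt{2(n-2)}\,\gamma$. Items~1 and~2 follow as printed for any
$I_0>2(n-2)J$, and item~3 holds with the constant $4(n-2)\gamma^2/\rho$.

Under reading (b), a factor of order $n$ in item~3 cannot be avoided. Let
$\beta=1$, $d=n-2$,
\[
V(z,y)=\cos(2\pi z_1)\sum_{j=1}^d\cos(2\pi y_j),\qquad \psi(0,\cdot)=1 .
\]
One may take $\gamma=4\pi^2$. One may also take $\rho$ independent of $d$, since
logarithmic Sobolev inequalities are stable under bounded perturbations and under
products \cite[Chapter~5]{BGL}. Here $F_0=\nabla A_0=0$ and $A(z)=d\,a(z_1)$, where
$a(z_1)=-\ln\int_\T e^{-\cos(2\pi z_1)\cos(2\pi s)}ds$ is not constant. At $t=0$
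the left-hand side of \eqref{force} is $d^2\int_\T|a'|^2$, while
$E_m(0)=-d\int_\T a$. The constant $8\gamma^2/\rho$ of \cite{AL} thus fails for
large $n$ under reading (b), and has to be understood as in (a).
\end{remark}

\section{Proofs}\label{proofs}

Dividing time by $\beta$ and multiplying $V,A,A_t,F_t,\kappa$ by $\beta$ reduces
all the statements to the case $\beta=1$, which we now assume. At a fixed time, we
write
\[
\langle f,g\rangle=\int_{\T^n}\nabla f\cdot\nabla g\;\psi,
\qquad \|f\|=\langle f,f\rangle^{1/2}.
\]
If $f$ and $g$ depend only on $z$, then
$\langle f,g\rangle=\int_{\T^k}\nabla f\cdot\nabla g\;\phi$. In particular
$\|\ln\phi\|^2=I(\phi|1)$.

\subsection{Proof of Proposition~\ref{identity}}

We have $\int\psi\,\nabla_z\ln(\psi/\phi)\,dy=\phi\,\nabla_z\int(\psi/\phi)\,dy=0$,
and hence $\int\psi\,\nabla_zw\,dy=(F_t-\nabla A_t)\,\phi$. The projection
\eqref{helmholtz} therefore reads
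\begin{equation}\label{orth}
\langle h,w\rangle=0\qquad\text{for all }h\in H^1(\T^k).
\end{equation}
Since $w+\ln\phi=\ln\psi+V-A_t$, the Fokker--Planck equation \eqref{fp} reads
\begin{equation}\label{weak}
\int_{\T^n}f\,\partial_t\psi=-\langle f,\,w+\ln\phi\rangle
\qquad\text{for all }f\in H^1(\T^n).
\end{equation}
We use two test functions. For $f=h(z)$, \eqref{orth} and \eqref{weak} give
$\int h\,\partial_t\phi=-\int\nabla h\cdot\nabla\phi$, which is the heat equation.
Next take $f=u=w+(A_t-A)$. By \eqref{defu} and conservation of mass,
$\int\psi\,\partial_tu=\int_{\T^n}\partial_t\psi-\int_{\T^k}\partial_t\phi=0$. Thus
\begin{equation}\label{key}
\frac{dE_m}{dt}=\int_{\T^n}u\,\partial_t\psi
=-\big\langle w+(A_t-A),\,w+\ln\phi\big\rangle
=-\|w\|^2-\langle A_t-A,\ln\phi\rangle ,
\end{equation}
where the cross terms vanish by \eqref{orth}, because $A_t-A$ and $\ln\phi$ depend
only on $z$. This is \eqref{dissipation}.\qed

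\subsection{Proof of Corollary~\ref{heat}}

The heat flow multiplies the Fourier mode $\ell\in\mathbb{Z}^k$ by
$e^{-4\pi^2|\ell|^2t}$. Since $\nabla\phi$ and $\phi-1$ have mean zero, Parseval's
identity bounds their squared $L^2$ norms by $e^{-8\pi^2t}$ times their initial
values. It remains to note that $\phi\ge\min\phi_0$, by the minimum principle, and
that $\ln\phi\le\phi-1$, so that
\[
I(\phi|1)=\int\frac{|\nabla\phi|^2}{\phi}\le\frac{\|\nabla\phi\|_{L^2}^2}{\min\phi_0},
\qquad
E_M\le\int\phi\,(\phi-1)=\|\phi-1\|_{L^2}^2 .
\]
Both estimates follow.\qed

\subsection{Proof of Theorem~\ref{main}}

We need one classical lemma (see \cite{BG} and \cite[Chapter~5]{BGL}).

\begin{lemma}[Herbst; Bobkov--G\"otze]\label{herbst}
Let $\mu$ be a probability measure on a torus satisfying {\rm LSI($\rho$)}, and let
$f$ be a $C^1$ function with $|\nabla f|\le L$. For every probability measure
$\nu\ll\mu$,
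\[
\int f\,d\nu-\int f\,d\mu\le L\sqrt{2H(\nu|\mu)/\rho}.
\]
\end{lemma}

\begin{proof}
We may assume $\int f\,d\mu=0$. For $s>0$, let $\Lambda(s)=\ln\int e^{sf}d\mu$ and
$\mu^s=e^{sf-\Lambda(s)}\mu$. By LSI($\rho$),
\[
\big(\Lambda(s)/s\big)'=H(\mu^s|\mu)/s^2\le L^2/(2\rho).
\]
As $\Lambda(s)/s\to\int f\,d\mu=0$ when $s\to0$, we get
$\Lambda(s)\le s^2L^2/(2\rho)$. Now
$0\le H(\nu|\mu^s)=H(\nu|\mu)-s\int f\,d\nu+\Lambda(s)$, so
$\int f\,d\nu\le H(\nu|\mu)/s+sL^2/(2\rho)$. Take the infimum over $s>0$.
\end{proof}

\noindent\emph{Proof of item 3.} Fix $z$ and a unit vector $v\in\R^k$, and apply
Lemma~\ref{herbst} to $f=v\cdot\nabla_zV(z,\cdot)$, $\mu=\mu_{\infty,z}$ and
$\nu=\mu_{t,z}$. By \eqref{meanforce} and \eqref{marginal}, the supremum over $v$
gives
\[
|F_t(z)-\nabla A(z)|^2\le\frac{2\kappa^2}{\rho}\,H(\mu_{t,z}|\mu_{\infty,z}).
\]
By \eqref{helmholtz}, $\nabla(A_t-A)$ is the orthogonal projection of
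$F_t-\nabla A$ onto gradients in $L^2(\phi\,dz)$. Hence
$\|A_t-A\|^2\le\int|F_t-\nabla A|^2\phi\le2\kappa^2E_m/\rho$, which is
\eqref{force}.

\medskip
\noindent\emph{Proof of item 1.} Since $\nabla_yw=\nabla_yu$, assumption [H2] gives
\[
\|w\|^2\ge\int_{\T^n}|\nabla_yu|^2\,\psi
=\int_{\T^k}I(\mu_{t,z}|\mu_{\infty,z})\,\phi\ge2\rho E_m .
\]
We insert this in \eqref{key}, and bound the other term by
$\|A_t-A\|\,\|\ln\phi\|$. Item~3 and Corollary~\ref{heat} yield
\begin{equation}\label{ode}
\frac{dE_m}{dt}\le-2\rho E_m+2b\,e^{-4\pi^2t}\sqrt{E_m},
\qquad b=\kappa\sqrt{\frac{J}{2\rho}} .
\end{equation}
For $\varepsilon>0$, the derivative of $\sqrt{\varepsilon+e^{2\rho t}E_m(t)}$ is
therefore at most $b\,e^{(\rho-4\pi^2)t}$. Integrating and letting
$\varepsilon\to0$, we obtain
\[
\sqrt{E_m(t)}\le e^{-\rho t}\sqrt{E_m(0)}+b\int_0^te^{-\rho(t-s)-4\pi^2s}\,ds .
\]
If $\rho=4\pi^2$, the integral equals $te^{-\rho t}$. Otherwise it equals
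$(e^{-4\pi^2t}-e^{-\rho t})/(\rho-4\pi^2)$, which is at most
$e^{-\lambda t}/|\rho-4\pi^2|$.

\medskip
\noindent\emph{Proof of item 2.} Since $\lambda\le4\pi^2$, item~1 and
Corollary~\ref{heat} give
\[
\tfrac12\|\psi-\psi_\infty\|_{L^1}^2\le E=E_M+E_m
\le\big(\|\phi_0-1\|_{L^2}^2+C^2\big)\,e^{-2\lambda t}.
\]
This completes the proof of Theorem~\ref{main}.\qed

\end{document}
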